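\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kt}{\widetilde{\mathcal{K}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{A Local Limit Theorem for the Winding Number of Chiral Gaussian Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic probabilities of individual values of the winding number in the chiral unitary class AIII. The off-diagonal block of the Hamiltonian is an $N\times N$ matrix polynomial of any fixed degree, with independent and identically distributed entries that are centered, non-degenerate and complex Gaussian. It is evaluated along a closed curve whose trace is a finite graph, such as any real-analytic curve. Unless the winding number is deterministic, its probabilities equal a Gaussian density times an explicit lattice spacing, up to a uniform error $o(N^{-1/4})$. Degree one is the two-matrix model of Hahn, Kieburg, Gat and Guhr, here with multicritical points allowed. Higher degrees describe chains with longer hopping range. For degree one we also obtain all cumulants to order $\sqrt N$, and the probabilities of all values within $O(\sqrt N)$ of the mean.
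\end{abstract}

\maketitle

\section{Introduction}

A gapped one-dimensional Hamiltonian with chiral symmetry carries an integer, the winding number $W$ of the determinant of its off-diagonal block. This integer labels the topological phase and gives the net number of zero modes at an end of the sample~\cite{PSB}. If the unit cell is large and complicated, it is natural to draw the Hamiltonian at random and to ask how likely each phase is.

For class AIII this question was taken up by Braun, Hahn, Waltner, Gat and Guhr~\cite{BHWGG}, who combined two $N\times N$ Ginibre matrices with trigonometric coefficients. Hahn, Kieburg, Gat and Guhr~\cite{HKGG} treated smooth coefficients without multicritical points. They found that the centered moments of $W$ become Gaussian on the scale $N^{1/4}$. Since then the mean has been computed for non-Gaussian two-matrix models~\cite{YK}, and a Gaussian limit has been obtained for the trigonometric model in class CII~\cite{THGGK}.

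A related line of work concerns determinantal point processes. If the coefficients of the two-matrix model trace a smooth simple curve, then $W$ counts the points of the spherical ensemble~\cite{Krishnapur} on one side of it. Charles and Estienne~\cite{CE} found all cumulants of such counts, and the deviations for discs are known in detail~\cite{LACT,FL}. These counts are sums of independent Bernoulli variables, which gives the local limit theorem of Forrester and Lebowitz~\cite{ForLeb}. That argument does not cover self-intersecting curves in general, nor models built from three or more matrices.

A central limit theorem only weighs windows that contain of the order of $N^{1/4}$ phases. It says nothing about the probability of a given phase, and it cannot tell whether $W$ is always even. Here we prove a local limit theorem, which answers both questions. It holds for non-degenerate Gaussian matrix polynomials of any fixed degree, along curves whose trace is a finite graph. This class contains the model of Ref.~\onlinecite{HKGG}, and also chains with hopping of any finite range.

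The main tool replaces the determinantal formulas. We divide a chosen set of zeros out of the matrix polynomial and condition on the quotient. The chosen zeros then form exactly a Coulomb gas, each in its own quadratic potential. Thus many zeros can be moved across the curve while all others stay fixed. The division combines the theory of solvents~\cite{DTW} with the partial Schur decomposition~\cite{EKS}. Passing from a central to a local limit theorem through conditional independence is an idea of Dobrushin and Tirozzi~\cite{DT}, and we create the independence with the bond variables of Edwards and Sokal~\cite{ES}. Our bound on close pairs of zeros is in the spirit of Thoma's isotropic averaging~\cite{Thoma}. The central limit theorem, which we need as an intermediate step, uses chaos expansions as Sodin and Tsirelson~\cite{ST} did for scalar Gaussian analytic functions.

Section~\ref{secII} sets up the model and its geometry. The theorems are stated in Sec.~\ref{secIII} and their scope is discussed in Sec.~\ref{secIV}. Appendix~\ref{app} contains the proofs.

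\section{Concepts}\label{secII}

We define the model in Sec.~\ref{secIIA}, write $W$ as a sum over random zeros in Sec.~\ref{secIIB}, and introduce the relevant metric in Sec.~\ref{secIIC}.

\subsection{The Model and Previous Results}\label{secIIA}

In the chiral basis the Hamiltonian and its winding number are
\begin{equation}
H(p)=\begin{bmatrix}0&K(p)\\K^\dagger(p)&0\end{bmatrix},
\qquad
W=\frac1{2\pi i}\int_0^{2\pi}\dd p\,\frac{\dd}{\dd p}\ln\det K(p).
\end{equation}
Fix a degree $d\ge1$. Let $K_0,\dots,K_d$ be $N\times N$ matrices such that the $N^2$ vectors $((K_0)_{jl},\dots,(K_d)_{jl})$ are independent, centered, circularly symmetric complex Gaussian vectors with a common \emph{positive definite} covariance. Let $v(p)=(a(p),b(p))\in\C^2\setminus\{0\}$ be continuous, piecewise $C^1$ and $2\pi$-periodic. We study
\begin{equation}\label{model}
K(p)=\K(v(p)),\qquad \K(a,b)=\sum_{j=0}^d a^{d-j}b^jK_j .
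\end{equation}
The degree, the covariance and $v$ do not depend on $N$. The ensemble average is denoted by $\langle\cdot\rangle$ or $\E$. A Ginibre matrix has independent standard complex Gaussian entries.

The case $d=1$ is the two-matrix model. Reference~\onlinecite{HKGG} assumes that $v$ is smooth and that the pairs $(p,q)$ with $v(p)$ parallel to $v(q)$ form finitely many closed curves without multicritical points. It concludes that the moments of $N^{-1/4}(W-\langle W\rangle)$ tend to those of a Gaussian, whose variance is called $I_2$.

\subsection{Zeros and the Index Function}\label{secIIB}

Let $\Gamma$ be the trace of $v$ on the sphere $\mathbb{CP}^1$. For $x=[a_0:b_0]\notin\Gamma$, let $m(x)$ be the winding number of $p\mapsto a_0b(p)-b_0a(p)$. This \emph{index function} is locally constant off $\Gamma$. The form $\det\K$ has $dN$ zeros $x_j$ on the sphere, and its factorization gives
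\begin{equation}\label{Wsum}
W=\nu(m),\qquad\text{where}\quad \nu(f)=\sum_{j=1}^{dN}f(x_j).
\end{equation}

We call $v$ \emph{tame} if $\Gamma$ is a finite graph, that is, a finite union of compact embedded $C^1$ arcs (edges) that meet only at their end points (vertices). Crossings, tangencies, cusps and multiply covered edges are allowed. Every real-analytic $v$ whose trace is not a point is tame.

Let $\theta_e\ge0$ be the size of the jump of $m$ across the edge $e$. It is the modulus of the net number of times that $v$ runs through $e$. If all jumps vanish, then $W$ is deterministic. Otherwise we call $v$ \emph{non-trivial} and put
\begin{equation}
g=\gcd\nolimits_e\theta_e .
\end{equation}
All values of $m$ are congruent modulo $g$. If $m_0$ is one of them, then $W\in dNm_0+g\mathbb Z$. We call the integers in this set \emph{admissible}.

\subsection{Metric and Scales}\label{secIIC}

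Put $S(x,y)=\langle\overline{\K_{11}(x)}\K_{11}(y)\rangle$ and
\begin{equation}
r(x,y)=\frac{|S(x,y)|^2}{S(x,x)S(y,y)} .
\end{equation}
We can write $S(x,y)=\mathbf e(x)^\dagger\mathbf e(y)$, where $\mathbf e$ induces a holomorphic embedding of $\mathbb{CP}^1$ into $\mathbb{CP}^d$. We give the sphere the induced Fubini--Study metric, which is $\dd s^2=\partial_z\partial_{\bar z}\ln S(z,z)\,|\dd z|^2$ in the coordinate $z=b/a$. Distances, the area element $\dd x$, the Laplacian $\nabla^2$ and the edge lengths $\ell_e$ refer to this metric. The function $1-r$ is smooth, comparable to $\dist^2$, and equal to $\dist^2+O(\dist^3)$.

At each point, $\hat K(x)=\K(x)/\sqrt{S(x,x)}$ is a Ginibre matrix, defined up to a phase. The function $u=\ln|\det\hat K|^2$ therefore has constant mean, and it satisfies $\nabla^2u=4\pi\nu-4N$. Consequently, for smooth $f$,
\begin{equation}\label{PL}
\E\nu(f)=\frac N\pi\int f\,\dd x,\qquad
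\bar\nu(f):=\nu(f)-\E\nu(f)=\frac1{4\pi}\int(u-\E u)\,\nabla^2f\,\dd x .
\end{equation}
The zeros have density $N/\pi$, so almost surely none lies on $\Gamma$, and $\langle W\rangle=(N/\pi)\int m\,\dd x$. Their typical spacing is of order $\epsilon:=N^{-1/2}$.

\section{Results}\label{secIII}

Define
\begin{equation}\label{I2}
I_2=\frac1{2\pi^{3/2}}\sum_e\ell_e\,\theta_e^2 .
\end{equation}

\begin{theorem}\label{thm1}
Consider the model \eqref{model} with any fixed $d\ge1$ and a tame, non-trivial $v$. As $N\to\infty$ we have $\Var W=(I_2+o(1))\sqrt N$ and, uniformly over all admissible $n$,
\begin{equation}\label{LLT}
\PP(W=n)=\frac{g}{\sqrt{2\pi I_2\sqrt N}}
\exp\left(-\frac{(n-\langle W\rangle)^2}{2I_2\sqrt N}\right)+o(N^{-1/4}).
\end{equation}
The sum over admissible $n$ of the absolute errors also tends to zero.
\end{theorem}

The factor $g$ cannot be read off from the limiting moments. For $d=1$, independent Ginibre matrices and $v=(\cos p,\sin p)$, the curve covers a circle of length $\pi$ twice. Then $I_2=2/\sqrt\pi$ as in Ref.~\onlinecite{BHWGG}, while $g=2$ and every second integer has probability zero.

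For $d=1$ the line element is $|\Delta(p)|\dd p$ in the notation of Ref.~\onlinecite{HKGG}. Equation~\eqref{I2} agrees with the closed formula for $I_2$ in that preprint once the prefactor $|\Delta(\Gamma_{j,1})\Delta(\Gamma_{j,2})|$ of its two-point function is restored. Invariance under reparametrization requires this factor.

The core of the proof is a bound on the characteristic function over its whole period.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem~\ref{thm1} there is a constant $C$ such that
\begin{equation}\label{cf}
\bigl|\langle e^{i\alpha W}\rangle\bigr|\le C\bigl(1+N^{1/4}|\alpha|\bigr)^{-5/4}
\qquad\text{for all $N$ and all }|\alpha|\le\pi/g .
\end{equation}
In particular, for each fixed integer $q\ge2$, the residue of $(W-dNm_0)/g$ modulo $q$ is uniformly distributed up to an error $O(N^{-5/16})$.
\end{theorem}

Chains with finite hopping range give the simplest application.

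\begin{corollary}
Let $K(p)=\sum_{|j|\le j_0}s_je^{ijp}G_j$ with fixed $j_0\ge1$, fixed $s_j>0$ and independent Ginibre matrices $G_j$. Let $\bar\jmath$ and $\varsigma^2$ be the mean and the variance of $j$ under weights proportional to $s_j^2$. Then, uniformly in $n\in\mathbb Z$,
\begin{equation}
\PP(W=n)=(4\pi\varsigma^2N)^{-1/4}\left[\exp\left(-\frac{\sqrt\pi\,(n-N\bar\jmath)^2}{2\varsigma\sqrt N}\right)+o(1)\right].
\end{equation}
If $\bar\jmath=0$, the trivial phase has probability asymptotic to $(4\pi\varsigma^2N)^{-1/4}$.
\end{corollary}

Indeed, $e^{ij_0p}K(p)$ has the form \eqref{model} with $d=2j_0$ and $v=(1,e^{ip})$. Its winding number $W+Nj_0$ has mean $N(\bar\jmath+j_0)$. The unit circle has length $2\pi\varsigma$ and jump one.

In the two-matrix model we can follow the individual probabilities beyond the Gaussian window. With the standard normal distribution function $\Phi$, let
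\begin{equation}\label{Lambda}
\Lambda(t)=\frac1{2\pi}\int_{-\infty}^\infty\Bigl[\ln\bigl(1+(e^t-1)\Phi(s)\bigr)-t\Phi(s)\Bigr]\dd s,
\qquad \Psi(t)=\sum_e\ell_e\Lambda(\theta_et).
\end{equation}
The even, strictly convex function $\Lambda$ is known from counting statistics in smooth domains~\cite{CE,LACT,FL}. The next theorem extends its role to all tame curves.

\begin{theorem}\label{thm3}
Let $d=1$, let $v$ be tame and non-trivial, and put $F_N(t)=\ln\langle e^{t(W-\langle W\rangle)}\rangle$. Then $N^{-1/2}F_N\to\Psi$ locally uniformly on $\mathbb R$, together with all derivatives. In particular, for $k\ge2$ the $k$th cumulant of $W$ equals $\sqrt N\Lambda^{(k)}(0)\sum_e\ell_e\theta_e^k+o(\sqrt N)$. Moreover, for each fixed $B$ and uniformly over admissible $n$ with $|n-\langle W\rangle|\le B\sqrt N$,
\begin{equation}\label{saddle}
\PP(W=n)=\frac{g\,(1+o(1))}{\sqrt{2\pi F_N''(t)}}\,e^{F_N(t)-tF_N'(t)},
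\qquad\text{where }F_N'(t)=n-\langle W\rangle .
\end{equation}
\end{theorem}

Reference~\onlinecite{HKGG} left open whether multicritical points change the scaling. For tame, non-trivial curves they do not. Only the lengths and net multiplicities of the edges enter the leading order.

\section{Conclusions}\label{secIV}

For non-degenerate Gaussian matrix polynomials along tame, non-trivial curves, the Gaussian law describes the probability of each single phase within $O(N^{1/4})$ of the mean. The only arithmetic obstruction is the common divisor of the edge multiplicities. The reason is that zeros close to the curve can cross it independently, which the conditional Coulomb gas makes exact.

Theorem~\ref{thm1} gives no rate of convergence, and Theorem~\ref{thm3} is proved only for $d=1$. The division argument uses that the entries range over all polynomials of degree $d$. It does not treat singular covariances or infinite hopping range. These cases, as well as local limit theorems for non-Gaussian entries and for the classes BDI and CII, are not addressed here.

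\appendix
\section{Derivations}\label{app}

Appendices~\ref{A1} and~\ref{A2} establish the variance and the central limit theorem. Appendix~\ref{A3} derives the conditional Coulomb gas, which leads to Theorems~\ref{thm2} and~\ref{thm1} in Appendix~\ref{A4}. Theorem~\ref{thm3} is proved in Appendix~\ref{A5}.

Throughout, $N$ is large, and $C,c>0$ depend only on the model. We write $|f|_\BV=\int|\nabla f|$ for the total variation and $\Gamma^s$ for the $s$-neighborhood of $\Gamma$. By tameness, the part of $\Gamma$ in a disc of radius $t$ has length at most $Ct$, and the part of $\Gamma^s$ in it has area at most $Cst$.

\subsection{Covariance of the Logarithmic Determinant}\label{A1}

Let $0\le J\le N/4$ and $M=N-J$. Let $\F$ be the $\sigma$-field generated by the first $M$ rows of $K_0,\dots,K_d$. Denote the first $M$ rows of $\hat K$ by $\hat K_M$, and put $u_J=\ln\det(\hat K_M\hat K_M^\dagger)$, so that $u_0=u$.

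For $J\ge1$, let the columns of $\Xi(x)$ be an $\F$-measurable orthonormal basis of the kernel of $\hat K_M(x)$. Let $A(x)$ be the product of the last $J$ rows of $\hat K(x)$ with $\Xi(x)$. Given $\F$, this is a $J\times J$ Ginibre matrix, and
\begin{equation}\label{split}
u=u_J+\ln|\det A|^2,\qquad \E[u|\F]=u_J+\text{const}.
\end{equation}

\begin{lemma}\label{L1}
We have $\Cov(u_J(x),u_J(y))=\sum_{n\ge1}c_n^J\,r(x,y)^n$, where
\begin{equation}\label{cn}
c_n^0=\frac{\min(n,N)}{n^2},\qquad 0\le c_n^J\le c_n^0\Bigl(1+\frac nN\Bigr)^{-J},\qquad c_n^0-c_n^J\le\frac{4J}N .
\end{equation}
\end{lemma}

\begin{proof}
Up to a phase, $(\hat K_M(x),\hat K_M(y))$ has the law of $(G,\sqrt r\,G+\sqrt{1-r}\,G')$ with independent $M\times N$ Ginibre matrices $G,G'$. By continuity we may assume $0<r<1$. Let $p_k$ be the orthonormal polynomials for $w(\lambda)=\lambda^Je^{-\lambda}$. The squared singular values of a complex matrix Ornstein--Uhlenbeck process are non-colliding Laguerre diffusions~\cite{KO}. By the Karlin--McGregor formula, their joint density at the two points is proportional to
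\[
\det[p_{k-1}(\lambda_i)]\,\det\Bigl[\sum_{l\ge0}r^lp_l(\lambda_i)p_l(\lambda_j')\Bigr]\,\det[p_{k-1}(\lambda_j')]\prod_{i=1}^Mw(\lambda_i)w(\lambda_i').
\]
Expand the middle factor by the Cauchy--Binet formula. Multiplication by $\sum_i\ln\lambda_i$ changes at most one orbital of a Slater determinant. Hence the covariance equals
\[
\sum_{k<M\le l}r^{l-k}\Bigl(\int p_kp_l\,w\ln\lambda\,\dd\lambda\Bigr)^2 .
\]

The Laguerre polynomials $L_k=L_k^{(J)}$ satisfy $(\lambda wL_k')'=-kwL_k$, $L_l'=-\sum_{k<l}L_k$ and $\int L_k^2w=(k+J)!/k!$. For $k<l$, integration by parts gives
\[
(l-k)\int L_kL_l\,w\ln\lambda=\int(L_kL_l'-L_lL_k')\,w=-\int L_k^2\,w .
\]
Therefore
\[
c_n^J=\frac1{n^2}\sum_{k=\max(M-n,0)}^{M-1}\ \prod_{i=1}^J\frac{k+i}{k+n+i}.
\]
Each factor is at most $N/(N+n)$, which proves the first two claims in \eqref{cn}. For the third let $J\ge1$. If $n\le N/4$, there are $n$ summands and each factor is at least $1-2n/N$, so $c_n^0-c_n^J\le2J/N$. If $n>N/4$, then $c_n^0\le4/N$.
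\end{proof}

\begin{lemma}\label{L2}
Let $f$ be a bounded real function of bounded variation with $\|f\|_\infty|f|_\BV\le B$.
\begin{enumerate}
\item[(a)] $\Var\nu(f)\le CB\sqrt N$, and $\Var\E[\nu(f)|\F]\le CB\sqrt{N/J}$ for $J\ge1$.
\item[(b)] If also $\int f^2\le B\eta\epsilon$ with $0<\eta\le1$, then $\Var\nu(f)\le CB\sqrt N\,\eta\ln(2/\eta)$.
\item[(c)] $\Var W=(I_2+o(1))\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For smooth $f$, Eqs.~\eqref{PL} and~\eqref{split} and Lemma~\ref{L1} give $\Var\E[\nu(f)|\F]=\sum_nc_n^JQ_n(f)$, with
\[
Q_n(f)=\frac1{16\pi^2}\iint\nabla^2f(x)\nabla^2f(y)\,r^n
=-\frac1{32\pi^2}\iint\bigl(f(x)-f(y)\bigr)^2\,\nabla_x^2\nabla_y^2r^n .
\]
For $J=0$ this is the full variance. Since $r^n$ is a positive semidefinite kernel, $Q_n\ge0$.

From $r\le1-c\dist^2$ and $|\nabla r|\le C\dist$ we get $|\nabla_x^2\nabla_y^2r^n|\le Cn^2e^{-cn\dist^2}$. Integrating $|\nabla f|$ along geodesics gives $\iint_{\dist<s}|f(x)-f(y)|\le Cs^3|f|_\BV$. Thus
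\begin{equation}\label{Qn}
Q_n(f)\le C\min\Bigl(n\int f^2,\ \sqrt n\,\|f\|_\infty|f|_\BV\Bigr).
\end{equation}
By mollification and dominated convergence, \eqref{Qn} and the variance formula, with the second expression for $Q_n$, hold for all $f$ in the lemma.

Part (a) follows from $\sum_nc_n^0\sqrt n=(4+o(1))\sqrt N$ and
\[
\sum_nc_n^J\sqrt n\le\sqrt N\int_0^\infty s^{-1/2}(1+s)^{-J}\dd s\le C\sqrt{N/J}.
\]
For (b), use the first bound in \eqref{Qn} for $n\le N/\eta^2$ and the second for larger $n$.

For (c), rescale by $\sqrt n$ around an interior point of an edge $e$. The edge becomes a straight line. The kernel $n^{-2}\nabla_x^2\nabla_y^2r^n$ tends to $\nabla^4e^{-|\xi|^2}$, where $\xi$ is the difference of the rescaled points, and it has a Gaussian majorant. The contribution to $Q_n(m)/\sqrt n$ per unit length therefore tends to
\[
-\frac{\theta_e^2\sqrt\pi}{16\pi^2}\int_0^\infty y\,\frac{\dd^4}{\dd y^4}e^{-y^2}\dd y=\frac{\theta_e^2}{8\pi^{3/2}} .
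\]
Pairs whose connecting geodesic meets $\Gamma$ within distance $\lambda$ of a vertex contribute $O(\lambda+n^{-1/2})$, and $\lambda$ is arbitrary. Hence $Q_n(m)/\sqrt n\to I_2/4$. Summation against $c_n^0$ proves (c).
\end{proof}

\subsection{The Gaussian Limit}\label{A2}

We first show that the fluctuations created by the last $J$ rows are conditionally Gaussian. Then we show that their conditional variance is nearly deterministic. Two known results are used.

The fourth moment theorem~\cite{NP,PT} concerns sequences of symmetric tensors $h_q$ of orders $q=2,\dots,q_0$. If their norms converge and all contractions $h_q\otimes_sh_q$ with $1\le s<q$ tend to zero, then their multiple Wiener integrals converge jointly to independent centered Gaussians.

Soshnikov's theorem~\cite{Soshnikov} concerns determinantal processes with Hermitian kernels and uniformly bounded, compactly supported test functions $f$. If $\Var\nu(f)\to\infty$ and $\E\nu(|f|)$ is bounded by a fixed power of this variance, then $\nu(f)$ is asymptotically normal after standardization.

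For $J\ge1$ put
\[
Y(x)=u(x)-\E[u(x)|\F],\qquad Y(\psi)=\int\psi Y\,\dd x,\qquad V(\psi)=\E[Y(\psi)^2|\F].
\]

\begin{lemma}\label{L3}
Fix $J\ge1$, $B>0$ and $t\in\mathbb R$. Let $\psi$ be a deterministic real function supported in $\Gamma^\epsilon$, with $|\psi|\le BN$ and $\int|\psi|\le BL$. Then $\E V(\psi)=O(L)$ and
\[
\E\Bigl|\E\bigl[e^{itY(\psi)/\sqrt L}\big|\F\bigr]-e^{-t^2V(\psi)/(2L)}\Bigr|\to0\qquad\text{as }L\to\infty,
\]
both uniformly in $\psi$ and $N\ge4J$.
\end{lemma}

\begin{proof}
Constants $C'$ may depend on $J$ and $B$. Let $\gamma(x,y)=\E[Y(x)Y(y)|\F]$. By \eqref{split} it is bounded by $C'$, and by Lemma~\ref{L1} its mean is $\sum_n(c_n^0-c_n^J)r^n$. Hence
\begin{equation}\label{gamma}
\E\gamma(x,y)\le\frac{C'}{1+N\dist(x,y)^2}.
\end{equation}
A disc of radius $s\epsilon$ has mass at most $C's$ under $|\psi|\dd x$. So for every decreasing $\omega\ge0$,
\begin{equation}\label{line}
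\iint|\psi(x)\psi(y)|\,\omega\bigl(\dist(x,y)/\epsilon\bigr)\le C'L\int_0^\infty\omega(s)\,\dd s .
\end{equation}

Condition on $\F$ and expand $Y(x)=\sum_{q\ge2}Y_q(x)$ into Wiener chaoses of the last $J$ rows. Accordingly $\gamma=\sum_q\gamma_q$. Let $\rho=\rho_1\ge\dots\ge\rho_J\ge0$ be the singular values of $\sqrt r\,\Xi(x)^\dagger\Xi(y)$. A change of the two bases does not affect $|\det A|$. After such a change, $A_{jl}(x)$ is correlated only with $A_{jl}(y)$, with coefficient $\rho_l$. The Hermite expansion then shows that $0\le\gamma_q(x,y)\le\gamma_q(x,x)$, and the upper bound is a constant that is summable in $q$.

Unitary invariance and scaling give $Y_2=(\Tr A^\dagger A-J^2)/J$. Thus $\gamma_2=\sum_l\rho_l^2/J$ and
\begin{equation}\label{rho}
\rho(x,y)^2\le J\gamma(x,y).
\end{equation}
Since $\gamma\ge0$, Eqs.~\eqref{gamma} and~\eqref{line} give $\E V(\psi)\le C'L$. They also show that the orders above $q_0$ contribute at most
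\[
C'\int_0^\infty\min\Bigl(s^{-2},\sum_{q>q_0}\gamma_q(x,x)\Bigr)\dd s
\]
to $\E V(\psi)/L$. This tends to zero as $q_0\to\infty$, so it suffices to treat finitely many orders.

The tensor of $\int\psi Y_q$ is $h_q=\int\psi(x)h_q(x)\dd x$. Here $h_q(x)$ has constant norm and is built on the $2J^2$-dimensional real Gaussian space spanned by $A(x)$. Unit vectors in the spaces at $x_i$ and $x_j$ have scalar product at most $\rho_{ij}=\rho(x_i,x_j)\le1$ in modulus. For $1\le s<q$ it follows that
\[
\bigl|\bigl(h_q(x_1)\otimes_sh_q(x_2),\,h_q(x_3)\otimes_sh_q(x_4)\bigr)\bigr|\le C'_q\,\rho_{12}\rho_{24}\rho_{43}\rho_{31}.
\]
Regard $\rho$ as an integral operator on $L^2(|\psi|\dd x)$. Then $\|h_q\otimes_sh_q\|\le C'_q(\Tr\rho^4)^{1/2}$.

Split the kernel $\rho$ at distance $D\epsilon$. The near part has operator norm at most $C'D$ and squared Hilbert--Schmidt norm at most $C'DL$. By \eqref{gamma}--\eqref{rho}, the far part has mean squared Hilbert--Schmidt norm at most $C'L/D$. The triangle inequality for the fourth Schatten norm gives
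\[
\E\|h_q\otimes_sh_q\|\le C'_q\bigl(D^{3/2}L^{1/2}+L/D\bigr),
\]
which is $o(L)$ for $D=L^{1/5}$. So the tensors $h_q/\sqrt L$ are bounded in probability, and their contractions tend to zero in probability. By a subsequence argument, the fourth moment theorem makes the difference in the lemma small whenever the norms are bounded and the contractions are small enough.
\end{proof}

\begin{lemma}\label{L4}
The variable $N^{-1/4}(W-\E W)$ converges in law to a centered Gaussian of variance $I_2$.
\end{lemma}

\begin{proof}
Fix $0<\delta<1$ and $J\ge1$. Below, $o(1)$ refers to $N\to\infty$ followed by $R\to\infty$. Constants $C'$ may depend on $\delta$ and $J$, while constants $C$ do not.

\emph{Step 1: smoothing.} Mollify $m$ to a function $f$ that equals $m$ outside $\Gamma^{\delta\epsilon}$ and satisfies $|\nabla^kf|\le C(\delta\epsilon)^{-k}$ for $k\le2$. Put $\psi=\nabla^2f/(4\pi)$. We have $|f|_\BV\le C$, $\int(m-f)^2\le C\delta\epsilon$ and $\bar\nu(f)=\E[\bar\nu(f)|\F]+Y(\psi)$. Lemma~\ref{L2} gives
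\begin{equation}\label{approx}
\E\bigl(W-\E W-Y(\psi)\bigr)^2\le C\sqrt N\bigl(\delta\ln(2/\delta)+J^{-1/2}\bigr).
\end{equation}

\emph{Step 2: small pieces are Gaussian.} Let $\chi$ be smooth, even, constant near zero and supported in $[-1,1]$, with $\int\chi^2=1$. For $x\in\Gamma$ and $R\ge1$ put
\[
\chi_x(y)=\chi\Bigl(\frac{\dist(x,y)}{R\epsilon}\Bigr),\qquad Z_x=\frac{\bar\nu(\chi_xf)}{\sqrt R},\qquad s_x=\Var Z_x .
\]
Since $|\chi_xf|_\BV\le CR\epsilon$, we have $s_x\le C$. We claim that
\begin{equation}\label{localCLT}
\E e^{iZ_x}=e^{-s_x/2}+o(1).
\end{equation}

Choose a holomorphic coordinate $z$ centered at $x$. After scaling $z$ and multiplying $\mathbf e$ by a non-vanishing holomorphic function, $\mathbf e(z)=\mathbf e_0+z\mathbf e_1+O(z^2)$ with orthonormal $\mathbf e_0,\mathbf e_1$. The first two terms define a field $G_0+zG_1$ with independent Ginibre matrices. Let $\tilde u$ be the analogue of $u$ for this field. On the support of $\chi_x$, the squared correlation $\tilde r$ of the two fields at the same point satisfies $1-\tilde r=O(R^4/N^2)$. The formula of Lemma~\ref{L1} gives, for fixed $R$,
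\[
\E(u-\tilde u)^2=2\sum_nc_n^0(1-\tilde r^n)=O(N^{-1}\ln N).
\]
Also $\int|\nabla^2(\chi_xf)|\le C'R$, and the measure $\nabla^2(\chi_xf)\dd x$ is conformally invariant. By \eqref{PL}, we may therefore replace $Z_x$ by the same statistic of the zeros of $\det(G_0+zG_1)$, with an error $o(1)$ in $L^2$.

These zeros form the spherical ensemble, which is determinantal with a Hermitian kernel~\cite{Krishnapur}. The support of $\chi_x$ contains $O(R^2)$ of them on average. Soshnikov's theorem proves \eqref{localCLT} along sequences on which $s_x$ is bounded below. Along sequences with $s_x\to0$ the claim is trivial.

\emph{Step 3: their conditional variances concentrate.} The function $\nabla^2(\chi_xf)/(4\pi)-\chi_x\psi$ has $L^1$ norm at most $C$, and $\E Y(y)^2\le C'$. With Lemma~\ref{L2}(a) this shows that $Z_x$ and $Y(\chi_x\psi)/\sqrt R$ differ by at most $CJ^{-1/4}+o(1)$ in $L^2$.

Put $V_x=V(\chi_x\psi)/R$. Then $|\E V_x-s_x|\le CJ^{-1/4}+o(1)$. Comparing \eqref{localCLT} with Lemma~\ref{L3} for $L=R$ gives
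\[
\E e^{-V_x/2}-e^{-\E V_x/2}\le CJ^{-1/4}+o(1).
\]
The function $e^{-s/2}$ is convex, and its second derivative is bounded below on $[0,C]$. Subtracting its tangent at $\E V_x$, we see that the left side is at least $c\,\E(\E V_x-V_x)_+^2$. Hence
\begin{equation}\label{Vx}
\E|V_x-\E V_x|=2\,\E(\E V_x-V_x)_+\le CJ^{-1/8}+o(1).
\end{equation}

\emph{Step 4: averaging along the curve.} We have
\[
\int_\Gamma V_x\,\dd s(x)=\epsilon\iint\psi(y)\psi(y')\gamma(y,y')\,\kappa(y,y'),\qquad
\kappa(y,y')=\frac1{R\epsilon}\int_\Gamma\chi_x(y)\chi_x(y')\,\dd s(x).
\]
The function $\kappa$ is bounded. It equals $1+o(1)$ if $y\in\Gamma^\epsilon$ has distance at least $\lambda$ from the vertices and $\dist(y,y')\le\sqrt R\,\epsilon$. By \eqref{gamma} and~\eqref{line}, all other pairs contribute at most $C'(\lambda+R^{-1/2})$ in mean. As $\lambda$ is arbitrary,
\[
\E\Bigl|\epsilon V(\psi)-\int_\Gamma V_x\,\dd s\Bigr|=o(1).
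\]
Since $\E V_x\le C'$ uniformly, we may integrate \eqref{Vx} using Fatou's lemma. This gives
\[
\limsup_{N\to\infty}\ \epsilon\,\E\bigl|V(\psi)-\E V(\psi)\bigr|\le CJ^{-1/8}.
\]

By Lemma~\ref{L3} with $L=\sqrt N$, the characteristic function of $N^{-1/4}Y(\psi)$ is asymptotically within $Ct^2J^{-1/8}$ of $\exp(-t^2\epsilon\,\E V(\psi)/2)$. Now let $J\to\infty$ and $\delta\to0$, and use \eqref{approx} and Lemma~\ref{L2}(c).
\end{proof}

\subsection{The Conditional Coulomb Gas}\label{A3}

Invertible linear changes of $(a,b)$ preserve our class of models. So we may assume that $\Gamma$ lies in the disc $|z|<1$, and write $\K(z)=\sum_jK_jz^j$. The coefficients have the Lebesgue density $c_0^{N^2}e^{-\|\K\|^2}$. Here $\|\cdot\|^2$ is the sum over all entries of a fixed squared Hilbert norm on polynomials of degree at most $d$.

Almost surely $\det\K$ has $dN$ simple finite zeros, and the kernel vectors at any $N$ of them are linearly independent. This condition is open and algebraically constructible, so it suffices to find one example. Take distinct $z_1,\dots,z_{dN}$ and vectors $\xi_i\in\C^N$. The equations $\K(z_i)\xi_i=0$ have a monic solution whenever the matrix with columns $(\xi_i,z_i\xi_i,\dots,z_i^{d-1}\xi_i)$ is invertible. This holds when the $\xi_i$ run $d$ times through a basis, and hence for generic $\xi_i$.

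Let $z_1,\dots,z_k$ be distinct zeros, $1\le k\le N/2$, with kernel vectors $\xi_1,\dots,\xi_k$. Choose $U$ uniformly among the unitary matrices whose first $k$ columns $U_k$ span these vectors. Let $X$ be the matrix of the map $\xi_i\mapsto z_i\xi_i$ in the basis $U_k$. Then $\sum_jK_jU_kX^j=0$. This sum is the remainder of $\K(z)U_k$ under right division by $z-X$, so
\begin{equation}\label{factor}
\K(z)U=\bigl(P(z)(z-X),\ \mathcal R(z)\bigr),\qquad
P(z)=\sum_{0\le j<l\le d}z^jK_lU_kX^{l-j-1}.
\end{equation}
We call $\Kt=(P,\mathcal R)$ the quotient. Its first $k$ columns have degree at most $d-1$, and the zeros of $\det\Kt$ are the remaining zeros of $\det\K$.

For an \emph{ordered} tuple we require in addition that the first $i$ columns of $U$ span $\xi_1,\dots,\xi_i$ for each $i\le k$. Then $X=\operatorname{diag}(z_1,\dots,z_k)+T$ with $T$ strictly upper triangular. In terms of the columns $P_i$ of $P$, let $\sigma_i$ be the squared distance from $P_i$ to the span of $P_1,\dots,P_{i-1}$ in the norm $\|\cdot\|$.

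\begin{lemma}\label{L5}
Let $F\ge0$ be measurable. Summing over sets of $k$ zeros,
\begin{equation}\label{KR}
\E\sum F(X,\Kt)=\mathcal V_{N,k}\,c_0^{N^2}\int F\,\prod_{i=1}^k|\det\Kt(z_i)|^2\,e^{-\|P(z)(z-X)\|^2-\|\mathcal R\|^2}\,\dd X\,\dd\Kt ,
\end{equation}
where the $z_i$ are the eigenvalues of $X$ and
\[
\mathcal V_{N,k}=\pi^{k(N-k)}\prod_{j=0}^{k-1}\frac{j!}{(N-k+j)!}\le(C/N)^{k(N-k)}.
\]
Summing over ordered tuples,
\begin{equation}\label{gas}
\E\sum F(z_1,\dots,z_k,\Kt)=\int\varpi_k(\dd\Kt)\int F\,\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^k\bigl|e^{\beta_iz_i}\det\Kt(z_i)\bigr|^2e^{-\sigma_i|z_i|^2}\dd^2z_i ,
\end{equation}
where $\varpi_k$ is a $\sigma$-finite measure, and $\beta_i\in\C$ and $\sigma_i$ depend only on $\Kt$.
\end{lemma}

\begin{proof}
Read \eqref{factor} as a map that sends a $k$-plane, $X$ and $\Kt$ to $\K$. The preimages of almost every $\K$ correspond bijectively to its sets of $k$ zeros. By unitary invariance it suffices to compute the Jacobian at $U=1$.

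Parametrize nearby planes by
\[
U=\exp\begin{bmatrix}0&-B^\dagger\\B&0\end{bmatrix}.
\]
The invariant measure on the Grassmannian that equals $\dd B$ at $B=0$ has total mass $\int\det(1+B^\dagger B)^{-N}\dd B=\mathcal V_{N,k}$. To first order, the last $N-k$ columns of $\K$ vary by $\delta\mathcal R+P(z-X)B^\dagger$. The first $k$ columns vary by
\[
\delta P\,(z-X)-\Kt(z)\Theta,\qquad \Theta=\begin{bmatrix}\delta X\\B\end{bmatrix}.
\]
Passing to quotient and remainder under right division by $z-X$ preserves volume. The quotient is $\delta P$ plus a function of $\Theta$. The remainder is $-\sum_j\widetilde K_j\Theta X^j$, where the $\widetilde K_j$ are the coefficients of $\Kt$.

The differential is thus block triangular, and its only non-trivial diagonal block is the map from $\Theta$ to the remainder. Triangularizing $X$ shows that this block has complex determinant $\pm\prod_i\det\Kt(z_i)$. The area formula gives \eqref{KR}.

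For ordered tuples use the Schur decomposition of $X$. Its Jacobian is a constant times $\prod_{i<j}|z_i-z_j|^2$, and its unitary factor is absorbed into $P$. Column $i$ of $P(z)(z-X)$ becomes
\[
(z-z_i)P_i-\sum_{j<i}T_{ji}P_j .
\]
Let $\Pi_i^\perp$ be the projection orthogonal to $P_1,\dots,P_{i-1}$. The Gaussian integral over the $T_{ji}$ with $j<i$ gives a function of $P$ times $\exp(-\|\Pi_i^\perp(zP_i)-z_i\Pi_i^\perp P_i\|^2)$. Since $\|\Pi_i^\perp P_i\|^2=\sigma_i$, expanding the square yields \eqref{gas}.
\end{proof}

A very large $\sigma_i$ would pin the $i$th zero. The next lemma excludes this for most $i$, simultaneously for all choices of zeros.

\begin{lemma}\label{L6}
There is an event $\mathcal E$ of probability at least $1-Ce^{-cN}$ on which every ordered tuple of $k\le N^{3/4}$ zeros in the unit disc satisfies
\begin{equation}\label{sigma}
\prod_{i=1}^k(1+\sigma_i/N)\le C^k .
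\end{equation}
\end{lemma}

\begin{proof}
With probability at least $1-Ce^{-cN}$, all $K_j$ have operator norm at most $C\sqrt N$. We work on this event. Since $|z-z_i|\ge1$ for $|z|=2$, the maximum principle gives
\[
|\det\Kt(z_i)|\le\max_{|z|=2}|\det\K(z)|\le(CN)^{N/2}.
\]

Put $\Omega(X)=\sum_{j=0}^d(X^j)^\dagger X^j$, and let $\mathbf X$ be the block column formed by $X,\dots,X^d$. On the coefficients of one row of $P$, multiplication by $z-X$ acts from the right as the matrix $D\,(-\mathbf X,1)$, where $D$ is unipotent. The Gram determinant of this matrix is $\det(1+\mathbf X\mathbf X^\dagger)=\det\Omega(X)$. Hence
\[
\int e^{-\|P(z)(z-X)\|^2}\dd P\le C^{Nk}\det\Omega(X)^{-N}.
\]

The integral over $\mathcal R$ in \eqref{KR} cancels $c_0^{N(N-k)}$. So the mean number of $k$-sets in the unit disc with $\det\Omega(X)>e^{A_0k}$, on our event, is at most
\[
(C/N)^{k(N-k)}\,(CN)^{Nk}\,e^{-A_0kN/2}\int\det(1+X^\dagger X)^{-N/2}\,\dd X .
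\]
As $N\ge4k$, the integral is at most $\mathcal V_{2k,k}\le C^{k^2}$. Also $N^{k^2}\le C^{Nk}$. For a large constant $A_0$ the whole expression is therefore at most $e^{-Nk}$. Summing over $k$, we obtain an event $\mathcal E$ on which the norm bounds hold and $\det\Omega(X)\le e^{A_0k}$ for all tuples in question.

On $\mathcal E$, Eq.~\eqref{factor} shows that the Gram matrix $\Sigma$ of $P_1,\dots,P_k$ satisfies $\Sigma\le CN\,\Omega(X)$. Hence $\det(1+\Sigma/N)\le C^k$. This determinant is the product of the pivots of $1+\Sigma/N$. The $i$th pivot is the minimum of $|\xi|^2+\|P\xi\|^2/N$ over vectors $\xi$ whose $i$th component is one and whose later components vanish. It is at least $1+\sigma_i/N$.
\end{proof}

\subsection{Decay of the Characteristic Function and the Local Limit}\label{A4}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Bounded $N$ can be absorbed into $C$. Fix an edge $e$ and let $N^{-1/6}\le\eta\le1$. We prove that, for all real $\alpha$,
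\begin{equation}\label{main}
|\E e^{i\alpha W}|\le\exp\bigl(-c\,\eta\sqrt N\sin^2(\alpha\theta_e/2)\bigr)+C\mathfrak e,
\qquad \mathfrak e=\eta^2+\frac{\ln(2/\eta)}{\eta\sqrt N}.
\end{equation}
An event is called \emph{likely} if its complement has probability $O(\mathfrak e)$. The event $\mathcal E$ is likely.

\emph{Step 1: many discs contain exactly one zero.} Put $\varrho=\eta\epsilon$. On a fixed short closed arc in the interior of $e$, choose points $w_1,w_2,\dots$ with
\[
|w_i-w_j|\ge200\,\varrho\,|i-j|.
\]
We can take their number comparable to $1/\varrho$, and then it is less than $N^{3/4}$. Let $D_i$ and $D_i'$ be the Euclidean discs around $w_i$ of radii $\varrho$ and $\varrho/2$.

The mean number $\mu$ of zeros in $\bigcup D_i$ is comparable to $\eta\sqrt N$, so $1/\mu=O(\mathfrak e)$. The mean number in $\bigcup D_i'$ is $(1/4+o(1))\mu$. Both unions have perimeter $O(1)$ and area $O(\eta\epsilon)$. By Lemma~\ref{L2}(b) and Chebyshev's inequality, it is likely that the first contains at most $2\mu$ zeros and the second at least $0.22\mu$.

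Let $\hat D_i$ be the disc of radius $2\epsilon$ around $w_i$. If $h$ is entire and vanishes somewhere in $D_i$, Cauchy's estimate for $h'$ gives $\sup_{D_i}|h|\le C\varrho\epsilon^{-2}\|h\|_{L^2(\hat D_i)}$. For $0\le\sigma\le CN$ it follows that
\[
\int_{D_i}|h|^2e^{-\sigma|z-w_i|^2}\dd^2z\le C\eta^4\int_{\hat D_i}|h|^2e^{-\sigma|z-w_i|^2}\dd^2z .
\]
Apply this inside \eqref{gas} with $k=1$, absorbing the recentering of the Gaussian into $h$. On $\mathcal E$ we have $\sigma_1\le CN$. So the mean number of zeros that share $D_i$ with another zero, counted on $\mathcal E$, is at most $C\eta^4\,\E\nu(1_{\hat D_i})\le C\eta^4$. The sum over $i$ is at most $C\eta^2\mu$. By Markov's inequality it is likely that there are at most $\mu/100$ such zeros.

Let $\mathcal B$ be the set of $i$ for which $D_i$ contains exactly one zero, and call this zero $z_i$. We have shown that the following event is likely:
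\begin{equation}\label{many}
|\mathcal B|\le2\mu,\qquad \#\{i\in\mathcal B:z_i\in D_i'\}\ge\mu/5 .
\end{equation}

\emph{Step 2: conditioning.} Form the quotient $\Kt$ for the tuple $(z_i)_{i\in\mathcal B}$, ordered by the index. For a fixed index set $B$, we have $\mathcal B=B$ exactly when there is a tuple of zeros in $\prod_{i\in B}D_i$ with the following property: $\det\Kt$ has no zero in these discs, and does not have exactly one zero in any other $D_i$. Such a tuple is unique, and the property concerns $\Kt$ only.

By \eqref{gas}, the law of $(z_i)_{i\in\mathcal B}$ given $(\mathcal B,\Kt)$ is therefore the Coulomb weight in \eqref{gas}, restricted to $\prod_{i\in\mathcal B}D_i$ and normalized. Moreover, $W-\sum_{i\in\mathcal B}m(z_i)$ is a function of $\Kt$.

\emph{Step 3: removing the interaction.} Write $z_i-z_j=(w_i-w_j)(1+\zeta_{ij})$. Then $|\zeta_{ij}|\le1/(100|i-j|)$, and
\[
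|1+\zeta_{ij}|^2=|e^{\zeta_{ij}}|^2\,e^{E_{ij}},\qquad |E_{ij}|\le a_{ij}:=\frac{2}{(100|i-j|)^2}.
\]
The factor $e^{\zeta_{ij}}$ is a holomorphic function of $z_i$ times one of $z_j$. Thus the conditional density is proportional to
\[
\prod_{i\in\mathcal B}|h_i(z_i)|^2e^{-\sigma_i|z_i-w_i|^2}\ \prod_{i<j}e^{E_{ij}},
\]
with entire functions $h_i\not\equiv0$ determined by $(\mathcal B,\Kt)$.

Given all variables so far, declare each pair $i<j$ in $\mathcal B$ open independently, with probability $1-e^{-E_{ij}-a_{ij}}\le2a_{ij}$. In the joint weight, the interaction factor of a closed pair becomes the constant $e^{-a_{ij}}$. Let $\mathcal G$ be generated by $\mathcal B$, $\Kt$ and the set of open pairs. Call $i\in\mathcal B$ isolated if it belongs to no open pair. Given $\mathcal G$, the isolated $z_i$ are independent of each other and of the remaining $z_j$. Their densities on $D_i$ are proportional to $|h_i|^2e^{-\sigma_i|z-w_i|^2}$.

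Given the positions, the number of open pairs is a sum of independent Bernoulli variables with mean at most $|\mathcal B|/1000$. By \eqref{many} and Chebyshev's inequality, it is likely that this number is at most $\mu/100$. By \eqref{sigma} there is a constant $C_1$ such that, on $\mathcal E$, at most $|\mathcal B|/100$ indices have $\sigma_i>C_1N$.

Let $\mathcal I$ be the $\mathcal G$-measurable set of isolated indices with $\sigma_i\le C_1N$. It is likely that $|\mathcal B\setminus\mathcal I|\le\mu/25$, and hence that
\begin{equation}\label{inner}
\#\{i\in\mathcal I:z_i\in D_i'\}\ge\mu/10 .
\end{equation}

\emph{Step 4: many zeros can lie on either side.} For $i\in\mathcal I$ put $q_i=\PP(z_i\in D_i'|\mathcal G)$. If $\sum q_i<\mu/20$, then \eqref{inner} has conditional probability $O(1/\mu)$, by independence and Chebyshev's inequality. So it is likely that $\sum q_i\ge\mu/20$ and $|\mathcal I|\le2\mu$. On this $\mathcal G$-measurable event, at least $\mu/40$ indices have $q_i\ge1/80$.

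For such an index, rescale $D_i$ to the unit disc. Since $\sigma_i\varrho^2\le C_1$, the density of $z_i$ is comparable to $|h|^2$, where $h$ is holomorphic with
\[
\int_{|z|<1}|h|^2=1,\qquad \int_{|z|<1/2}|h|^2\ge c .
\]
These functions form a normal family, and none of their limits vanishes identically. Hence the integral of $|h|^2$ over a disc of radius $1/4$ centered on the circle $|z|=1/2$ is bounded below, uniformly in $h$ and in the disc. For large $N$ there is one such disc on each side of the rescaled edge.

So $z_i$ lies on each side of $e$ with conditional probability at least $c$, and
\[
\bigl|\E[e^{i\alpha m(z_i)}|\mathcal G]\bigr|^2\le1-c\sin^2(\alpha\theta_e/2).
\]
Multiplying over the at least $\mu/40$ conditionally independent zeros proves \eqref{main}.

\emph{Step 5: choice of parameters.} Write $g=\sum_en_e\theta_e$ with integers $n_e$. Then $|\sin(\alpha g/2)|\le\sum_e|n_e||\sin(\alpha\theta_e/2)|$. For $|\alpha|\le\pi/g$ there is thus an edge with
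\[
\tau:=N^{1/4}|\sin(\alpha\theta_e/2)|\ge cN^{1/4}|\alpha| .
\]
If $\tau\le1$, the bound \eqref{cf} is trivial. Otherwise take $\eta=\tau^{-2/3}\in[N^{-1/6},1]$. Since $\sqrt N\ge\tau^2$, Eq.~\eqref{main} gives
\[
|\E e^{i\alpha W}|\le e^{-c\tau^{4/3}}+C\tau^{-4/3}\ln(2\tau)\le C\tau^{-5/4}.
\]
This proves \eqref{cf}. The statement on residues follows by Fourier inversion on $\mathbb Z/q\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The variance is given by Lemma~\ref{L2}(c). Let $\varphi_N$ be the characteristic function of $N^{-1/4}(W-\E W)$. For admissible $n$ and $y=N^{-1/4}(n-\E W)$,
\[
N^{1/4}\,\PP(W=n)=\frac g{2\pi}\int_{|t|\le\pi N^{1/4}/g}e^{-ity}\varphi_N(t)\,\dd t .
\]
By Lemma~\ref{L4}, $\varphi_N(t)\to e^{-I_2t^2/2}$. By Theorem~\ref{thm2}, $|\varphi_N(t)|\le C(1+|t|)^{-5/4}$ on the domain of integration. Dominated convergence gives \eqref{LLT}, uniformly in $y$.

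For fixed $B$, the errors with $|y|\le B$ sum to $o(1)$. The remaining probabilities and Gaussian weights sum to $O(B^{-2})$. Letting $B\to\infty$ proves the last assertion.
\end{proof}

\subsection{Cumulants and Deviations in the Two-Matrix Model}\label{A5}

\begin{proof}[Proof of Theorem~\ref{thm3}]
After a linear change of $v$, the matrices $K_0,K_1$ are independent Ginibre matrices. The zeros form the spherical ensemble~\cite{Krishnapur}. Its kernel is the projection $\Pi(x,y)=(N/\pi)(y^\dagger x)^{N-1}$, written with unit representatives. We have $\E e^{\nu(f)}=\det(\Pi e^f\Pi)$, with the determinant taken on the range of $\Pi$. As in Ref.~\onlinecite{CE}, we reduce this to traces of powers.

Fix a real $t_0$ and a real $a_0>\max(t_0m)$. For complex $t$ near $t_0$, the function $\phi=1-e^{tm-a_0}$ satisfies $|\phi|\le q$ with a constant $q<1$. There $F_N$ has the analytic continuation
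\begin{equation}\label{series}
F_N(t)=\sum_{k\ge2}\frac{T_k}k,\qquad T_k=\Tr\Pi\phi^k\Pi-\Tr(\Pi\phi\Pi)^k .
\end{equation}
Telescoping gives
\[
T_k=\sum_{j=1}^{k-1}\Tr\bigl[\Pi\phi^j(1-\Pi)\phi\Pi(\Pi\phi\Pi)^{k-1-j}\bigr].
\]
For every bounded $f$,
\begin{equation}\label{HS}
\|(1-\Pi)f\Pi\|_\HS^2=\frac12\iint|f(x)-f(y)|^2|\Pi(x,y)|^2 .
\end{equation}
Since $|\Pi(x,y)|\le CNe^{-cN\dist^2}$, this is at most $Cj^2q^{2j-2}\sqrt N$ for $f=\phi^j$. Hence $|T_k|\le Ck^2q^{k-2}\sqrt N$. So $N^{-1/2}F_N$ is bounded near $t_0$, and we may pass to the limit term by term in \eqref{series}.

Now write
\[
T_k=\int\bigl[\phi(x_1)^k-\phi(x_1)\cdots\phi(x_k)\bigr]\,\Pi(x_1,x_2)\cdots\Pi(x_k,x_1)\,\dd x_1\cdots\dd x_k .
\]
The bracket vanishes unless $\Gamma$ separates two of the points. Rescale by $\sqrt N$ around an interior point of an edge, and rotate the edge onto the real axis. In the rescaled coordinates $\zeta_j$, the cyclic product divided by $N^k$ tends to $\pi^{-k}\prod_je^{\zeta_j\bar\zeta_{j+1}-|\zeta_j|^2}$. It has a Gaussian majorant in the differences. The vertices are negligible as in Lemma~\ref{L2}(c). For real $t$ it follows that $N^{-1/2}F_N(t)\to\sum_e\ell_eb_e$, where $b_e$ depends only on the two values of $\phi$ beside $e$.

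To identify $b_e$, apply the same result to the function that takes the two values of $m$ beside $e$ on two hemispheres. The equator has length $\pi$. The compression by $\Pi$ of the indicator of a hemisphere is diagonal in the monomials. Its eigenvalues are $\lambda_j=\PP(\mathrm{Bin}(N,1/2)>j)$ for $0\le j<N$. Therefore
\[
\pi b_e=\lim_{N\to\infty}\frac1{\sqrt N}\sum_j\Bigl[\ln\bigl(1+(e^{\theta_et}-1)\lambda_j\bigr)-\theta_et\lambda_j\Bigr]=\pi\Lambda(\theta_et).
\]
The last step is the de Moivre--Laplace theorem. Hoeffding's inequality provides a majorant, since the summand is $O(\min(\lambda_j,1-\lambda_j))$. Vitali's theorem now gives locally uniform convergence with all derivatives.

We have $\Psi''>0$, and monotone convergence shows that $\Psi'(t)\to\pm\infty$ as $t\to\pm\infty$. For large $N$ the solution $t$ in \eqref{saddle} thus exists and stays bounded, and $F_N''(t)$ is comparable to $\sqrt N$. Let $\PP_t$ be the law tilted by $e^{tW}$. Under it $W$ has mean $n$, and
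\[
\PP(W=n)=e^{F_N(t)-tF_N'(t)}\,\PP_t(W=n).
\]

The tilted process is determinantal. Its kernel $\Pi_t$ projects onto the range of $e^{tm/2}\Pi$. With $A_\alpha=(1-\Pi_t)e^{i\alpha m}\Pi_t$ we get
\[
|\E_te^{i\alpha W}|^2=\det(1-A_\alpha^\dagger A_\alpha)\le e^{-\|A_\alpha\|_\HS^2}.
\]
Furthermore $(1-\Pi)e^{i\alpha m}\Pi=(1-\Pi)e^{-tm/2}A_\alpha e^{tm/2}\Pi$. In \eqref{HS}, keep only pairs at distance $O(\epsilon)$ on opposite sides of an edge. For $|\alpha|\le\pi/g$ this gives, with constants that now depend on $B$,
\[
\|A_\alpha\|_\HS^2\ge c\sqrt N\max_e\sin^2(\alpha\theta_e/2)\ge c'\sqrt N\alpha^2 .
\]
For small $\alpha$, the analytic bound on $F_N$ gives
\[
\ln\E_te^{i\alpha(W-n)}=-\tfrac12F_N''(t)\alpha^2+O(\sqrt N|\alpha|^3).
\]
Fourier inversion yields $\PP_t(W=n)=g(1+o(1))/\sqrt{2\pi F_N''(t)}$ uniformly, which is \eqref{saddle}.
\end{proof}

\end{document}
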